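\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Round-Robin Median Consensus with Bounded Auxiliary States: A Short Proof of Bounded Error for Almost All Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vasiljevi\'c, Petrovi\'c, Arbanas and Bogdan proposed a median consensus protocol for agents that broadcast in turn. Their theorem says that, if the gains satisfy certain inequalities and the auxiliary states stay in a prescribed interval, the agents converge to the median. In their definition this means that the error stays bounded. We show that the statement is false as printed: on a ring of four agents, all of its hypotheses can hold while every agent escapes to infinity. We then give a short proof that it fails only on a set of initial states of measure zero. The proof keeps the original hypotheses, treats constant measurements on any strongly connected graph, and uses one maximum principle and one linear functional. On complete graphs and chains, the two topologies for which the protocol was tested, no initial state has to be excluded.
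\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{nderwater} robots that monitor their environment have to combine readings from sensors that may fail, and they have to do so over an acoustic channel that carries one message at a time. The first constraint suggests agreeing on the median of the readings. The second forces a switching communication topology. The protocol of Vasiljevi\'c, Petrovi\'c, Arbanas and Bogdan \cite{VPAB} was designed for this setting and has been run on marine robots.

Median consensus by sign feedback was studied in continuous time by Franceschelli, Giua and Pisano \cite{FGP}. In discrete time, Lee \cite{Lee} obtains approximate median consensus with an implicit-explicit scheme on a fixed graph, and Yu, Chen and Kar \cite{YCK} obtain almost sure convergence on random graphs with decreasing step sizes. These results concern other update rules. For the rule of \cite{VPAB}, the only argument we know is the original one. It applies a nonsmooth Lyapunov function to the disagreement between agents, assumes that a periodic steady state with constant signs is reached, and locates that state through approximate equalities.

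That Lyapunov function is unchanged when all agents move together, so it cannot rule out a common drift. We show that such a drift occurs. Consequently \cite[Theorem~1]{VPAB} cannot be proved exactly as printed.

\textbf{Our main result} is a short proof of that theorem, with its own hypotheses and its own notion of convergence, for all initial states outside a null set. The counterexample shows that this set cannot be dropped in general. It can be dropped on complete graphs and on chains. The proof assumes no steady state, makes no approximation and does not need symmetric links.

Two ideas come from earlier work. Following a sign-driven network through a left eigenvector of its linear part is the method of \cite{Lee}, where that part is a stochastic matrix. Comparing a consensus rule that has auxiliary states with a block triangular one is done, by small perturbation, in \cite{CI} and \cite{WR}. Here a maximum principle lets us carry the comparison across the whole admissible range of gains.

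Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:top} examines the exceptional set on three topologies, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem description}
There are $n\ge2$ agents, linked by a strongly connected directed graph $\mathbf G$. We put $a_{ij}=1$ if agent $i$ hears agent $j$, and $a_{ij}=0$ otherwise. As in \cite{VPAB}, $a_{ii}=1$, and $r_i=\sum_j a_{ij}$ counts agent $i$ itself. Agent $i$ holds a measurement $z_i$, an estimate $x_i^k$ and an auxiliary state $y_i^k$. The measurements are constant, as they are in the proof in \cite{VPAB}, and $m(\mathbf z)$ is any median of them.

Following \cite[Eq.~(3)]{VPAB}, the agents \emph{converge} to $m(\mathbf z)$ if there are $\delta$ and $k_0$ such that
\begin{equation}
|x_i^k-m(\mathbf z)|<\delta\quad\text{for all $i$ and all $k>k_0$.}
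\label{eq:conv}
\end{equation}
This asks for a bounded error, not a small one, and so it does not by itself distinguish the median from nearby values. It is the only notion of convergence claimed here.

\subsection{Communication scheme}
The agents broadcast in round-robin order: the sender at step $k\ge0$ is $j=(k\bmod n)+1$. Steps $pn,\dots,pn+n-1$ form \emph{cycle} $p$. Every link is used once per cycle, so agent $i$ updates $r_i$ times per cycle.

\section{Dynamic median consensus}
\label{sec:main}

With $j$ the sender at step $k$, the rule of \cite{VPAB} is
\begin{equation}
\begin{split}
x_i^{k+1}&=x_i^k+a_{ij}\big(\beta(x_j^k-x_i^k)+\tfrac{\alpha}{r_i}s_i^k+y_i^k\big),\\
y_i^{k+1}&=y_i^k+a_{ij}\gamma\big(x_j^k-x_i^k-\kappa y_i^k\big),
\end{split}
\label{eq:rule}
\end{equation}
where $s_i^k=\sign(z_i-x_i^k)$, $\sign 0=0$, $\mathbf x^0=\mathbf z$ and $\alpha,\beta,\gamma,\kappa>0$. The hypotheses of \cite[Theorem~1]{VPAB} are
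\begin{gather}
\gamma<\beta<1/n^2,\qquad \kappa\gamma<1,\label{eq:gains}\\
|y_i^k|\le 2\alpha/r_i\quad\text{for all $i$ and $k$.}\label{eq:ybound}
\end{gather}
No other condition is placed there on $\mathbf y^0$.

One cannot replace \eqref{eq:conv} by an ordinary limit unless all measurements coincide. If every $x_i^k$ tended to $m(\mathbf z)$, then every $y_i^k$ would tend to $0$, and an agent with $z_i\ne m(\mathbf z)$ would keep making steps of size close to $\alpha/r_i$.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:gains}. There are $\delta>0$ and a Lebesgue-null set $Z\subset\mathbb R^{2n}$, depending only on $\mathbf G$ and the gains, with the following property. Every solution of \eqref{eq:rule} that satisfies \eqref{eq:ybound} and has $(\mathbf z,\mathbf y^0)\notin Z$ obeys $|x_i^k-m(\mathbf z)|<\delta$ for all $i$ and $k$.
\end{theorem}

Apart from the signs, the rule is linear. Hence the column vector $\xi_p=(\mathbf x^{pn},\mathbf y^{pn})$ satisfies
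\begin{equation}
\xi_{p+1}=\Phi\xi_p+g_p,
\label{eq:cycle}
\end{equation}
where $\Phi$ is a fixed matrix and $g_p$ depends only on the signs in cycle $p$. In particular $g_p$ takes finitely many values. If all these signs are replaced by one constant $c$, then $g_p=cb$ for a fixed vector $b$. The vector $e=(\mathbf 1,\mathbf 0)$ satisfies $\Phi e=e$.

Put $\rho=1-\kappa\gamma\in(0,1)$. We regard $\Phi$ and $b$ as polynomials in $\alpha,\beta,\gamma,\rho$, which also gives them a meaning at $\gamma=0$.

A \emph{wave} with sign $c$ and speed $v$ is a solution of the rule with all signs replaced by $c$, from any initial state, such that $\mathbf x^{k+n}=\mathbf x^k+v\mathbf 1$ and $\mathbf y^{k+n}=\mathbf y^k$. Its initial state $\xi$ is characterized by $\Phi\xi+cb=\xi+ve$.

Fix an agent $i$ in a wave, write $r=r_i$, and number its updates $t=0,1,\dots$, starting at one of its own broadcasts. Let $x(t),y(t)$ be its states just before update $t$. Let $d(t)$ be the value it then hears minus $x(t)$, so that $d(0)=0$, and let $\Delta(t)=x(t+1)-x(t)$. The sequences $d$, $y$, $\Delta$ have period $r$, and
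\begin{equation}
\begin{split}
\Delta(t)&=\beta d(t)+y(t)+c\alpha/r,\\
y(t+1)&=\rho y(t)+\gamma d(t).
\end{split}
\label{eq:local}
\end{equation}
Put $\sigma=\sum d(t)$ and $N=\sum|d(t)|$, with sums over one period. Summing \eqref{eq:local}, and solving its second line, gives
\begin{gather}
\Big(\beta+\frac{\gamma}{1-\rho}\Big)\sigma=v-c\alpha,\label{eq:sum}\\
y(t)=\gamma\sum_{l=0}^{r-1}\frac{\rho^l}{1-\rho^r}\,d(t-1-l).\label{eq:y}
\end{gather}
Any two of the weights $\rho^l/(1-\rho^r)$ differ by at most $1$. Therefore $|y(t)-y(t')|\le\gamma N$, and
\begin{equation}
|\Delta(t)-\Delta(t')|\le(\beta+\gamma)N.
\label{eq:osc}
\end{equation}

\begin{lemma}
\label{lem:max}
Let $0\le\gamma<\beta<1/n^2$ and $0<\rho<1$. If $\Phi\xi+cb=\xi$, then $c=0$ and $\xi$ is a multiple of $e$.
\end{lemma}

\begin{proof}
Changing the signs of $\xi$ and $c$ if necessary, assume $c\le0$. The state $\xi$ starts a wave of speed $0$. Choose an agent whose broadcast value $x(0)$ is largest, so that $d(t)\le x(0)-x(t)$. By \eqref{eq:sum}, $\sigma\ge0$, so the positive terms $d(t)$ make up at least half of $N$. Since $\sum\Delta(t)=0$,
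\[
x(t)-x(0)=\frac1r\sum_{0\le l<t\le l'<r}\big(\Delta(l)-\Delta(l')\big).
\]
This sum has $t(r-t)$ terms, and $\sum_{t<r} t(r-t)/r=(r^2-1)/6$. Thus \eqref{eq:osc} yields
\[
N\le2\sum_{t<r}|x(t)-x(0)|\le\frac{(\beta+\gamma)(r^2-1)}{3}N\le\frac23N.
\]
So $d\equiv0$ and $x$ is constant. Then $c=0$ by \eqref{eq:sum}, and $y\equiv0$ by \eqref{eq:y}. Every agent heard by this one also broadcasts the largest value, and strong connectivity spreads the conclusion to all agents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a linear functional.}
By the lemma, the kernel of $I-\Phi$ is spanned by $e$, and its range does not contain $b$. Its adjugate therefore has rank one and the form $\adj(I-\Phi)=e\ell$, where $\ell$ is a row vector whose kernel is the range of $I-\Phi$. Put $\chi(\lambda)=\det(\lambda I-\Phi)$. Then $\ell\Phi=\ell$, and
\[
Q:=\ell b\ne0,\qquad P:=\ell e=\tr\adj(I-\Phi)=\chi'(1),
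\]
the last equality being Jacobi's formula.

In fact $Q>0$. Decrease $\gamma$ to $0$ with $\alpha,\beta,\rho$ fixed. Along the way $Q$ is continuous and nonzero, so it suffices to check $Q\ge0$ at $\gamma=0$. There
\[
\Phi=\begin{pmatrix}M&*\\0&\operatorname{diag}(\rho^{r_i})\end{pmatrix},\qquad
b=\begin{pmatrix}b_x\\ \mathbf 0\end{pmatrix},
\]
with $M$ stochastic and $b_x\ge0$. No root of $\chi$ exceeds $1$, so $P\ge0$. The first half of $\ell$ is fixed by $M$, whose fixed space is a line by the lemma. It therefore equals $P\pi$, where $\pi$ is the stationary probability vector of $M$. Hence $Q=P\pi b_x\ge0$. We now return to the given $\gamma$.

\emph{Step 2: the agents stay together.}
When $i$ hears $j$, we have $\gamma|x_j^k-x_i^k|=|y_i^{k+1}-\rho y_i^k|\le4\alpha$ by \eqref{eq:ybound}. So both $|x_j^k-x_i^k|$ and $|x_i^{k+1}-x_i^k|$ are at most $L=4\alpha/\gamma+3\alpha$. By connectivity, any two estimates at times in $[pn,pn+n]$ differ by at most $C=2n^2L$.

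Put $u_p=x_1^{pn}$, $W_p=\ell\xi_p$ and $D=C\|\ell\|_1$. Then
\begin{equation}
\|\xi_p-u_pe\|_\infty\le C,\qquad |W_p-Pu_p|\le D.
\label{eq:close}
\end{equation}
Since $\mathbf x^0=\mathbf z$, all measurements and their median lie within $C$ of $u_0=z_1$. It remains to bound $|u_p-z_1|$. We bound $u_p-z_1$ from above, the other side being symmetric. With $R=z_1+2C$, all signs in cycle $p$ equal $-1$ whenever $u_p>R$, so
\begin{equation}
u_p>R\ \Longrightarrow\ g_p=-b\ \text{ and }\ W_{p+1}=W_p-Q.
\label{eq:drift}
\end{equation}

\emph{Step 3: the case $P\ge0$.}
Take $Z=\emptyset$. Suppose that $u_{p-1}\le R$ and $u_p,\dots,u_q>R$. Then $u_p\le R+C$, and \eqref{eq:close} and \eqref{eq:drift} give
\[
(q-p)Q=W_p-W_q\le P(u_p-u_q)+2D\le PC+2D.
\]
Since $u$ moves by at most $C$ per cycle, it follows that $u_q\le R+C+C(PC+2D)/Q$.

\emph{Step 4: the case $P<0$.}
Now $\chi(1)=0$ and $\chi'(1)<0$, so the monic polynomial $\chi$ has a real root $\lambda>1$. Take a real row vector $f\ne0$ with $f\Phi=\lambda f$. Then $fe=0$, so $f\xi_p$ is bounded by \eqref{eq:close}. Applying $\lambda^{-p-1}f$ to \eqref{eq:cycle} and summing gives
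\begin{equation}
f\xi_0=-\sum_{p\ge0}\lambda^{-p-1}fg_p.
\label{eq:plane}
\end{equation}
Only countably many sequences $(g_p)$ are eventually constant. Let $Z$ be the union of the corresponding hyperplanes \eqref{eq:plane}. This is a null set.

Suppose that $u_p>R+2D/|P|$ for some $p$. By \eqref{eq:close}, $W_q\le W_p$ implies $u_q\ge u_p-2D/|P|>R$, and then $W_{q+1}<W_p$ by \eqref{eq:drift}. By induction $g_q=-b$ for all $q\ge p$, so $\xi_0\in Z$. Outside $Z$ we therefore have $u_p\le R+2D/|P|$ for all $p$.
\end{proof}

\section{Analysis of communication topologies}
\label{sec:top}

The proof excludes no initial state when $P=\chi'(1)\ge0$. This holds, for example, whenever $\Phi$ has no real eigenvalue above $1$. We now verify $P\ge0$ for the topologies used in \cite{VPAB}, and then give the counterexample.

Both arguments use one identity. For $r=3$, with $\nu=1+\rho+\rho^2$, equations \eqref{eq:local} and \eqref{eq:y} give
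\begin{equation}
\Delta(2)-\Delta(0)=\frac{\gamma\sigma}{\nu}+\Big(\beta-\gamma-\frac{\gamma(1-\rho^2)}{\nu}\Big)d(2).
\label{eq:three}
\end{equation}

\subsection{Complete and chain topologies}

\begin{proposition}
If $\mathbf G$ is complete or is an undirected chain, then Theorem~\ref{thm:main} holds with $Z=\emptyset$.
\end{proposition}

\begin{proof}
On the complete graph, start from the zero state with all signs $+1$. Each step adds $\alpha/n$ to every estimate and leaves $\mathbf y=\mathbf 0$. So $b=\alpha e$ and $P=Q/\alpha>0$.

On the chain, suppose $P<0$ and put $v=-Q/P>0$. Then $b+ve$ lies in $\ker\ell$, the range of $I-\Phi$, so there is a wave with sign $-1$ and speed $v$. By \eqref{eq:sum}, every agent has $(\beta+1/\kappa)\sigma>v>0$.

Say that $i$ \emph{points to} a neighbour $j\neq i$ if the next broadcast of $j$ after one of $i$ exceeds it by more than $v/2$. Two agents cannot point to each other, because the two excesses add up to $v$. The chain has only $n-1$ edges, so some agent points to nobody. Consider that agent.

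If $r=2$, then
\[
0<N=d(1)\le v/2-\Delta(0)=\tfrac12\big(\Delta(1)-\Delta(0)\big),
\]
which contradicts \eqref{eq:osc}. If $r=3$, then
\begin{equation}
d(1)\le v/2-\Delta(0),\qquad d(2)\le\Delta(2)-v/2.
\label{eq:two}
\end{equation}
Here $\beta+\gamma<2/9$, so \eqref{eq:osc} gives $|\Delta(t)-v/3|<N/6$. Hence $d(1)<(N+v)/6$ and $d(2)<(N-v)/6$. As $\sigma>0$, the positive terms $d(t)$ add up to more than $N/2$. This forces $d(2)<0$, and then $N<v/2$. Now add the inequalities \eqref{eq:two}, and use \eqref{eq:three} with $\beta>\gamma$ and $1-\rho^2\le2\gamma\kappa$:
\[
\sigma\le\gamma\sigma+2\gamma^2\kappa N<\gamma\sigma+\gamma^2\kappa(\beta+1/\kappa)\sigma<3\gamma\sigma.
\]
This is impossible, since $\gamma<1/9$.
\end{proof}

\subsection{Ring topology}

\begin{proposition}
Let $\mathbf G$ be the undirected ring $1$--$2$--$3$--$4$--$1$, and let $\alpha>0$ and $0<\gamma<\beta<1/16$. For every sufficiently small $\kappa>0$, some solution of \eqref{eq:rule} with $\mathbf x^0=\mathbf z$ satisfies \eqref{eq:gains} and \eqref{eq:ybound}, while $x_i^k\to+\infty$ for every $i$.
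\end{proposition}

\begin{proof}
The rule and \eqref{eq:ybound} are preserved when $\mathbf x,\mathbf y,\mathbf z,\alpha$ are multiplied by a positive number, so we may choose $\alpha$. We first build a rising wave with sign $-1$.

Put $d(0)=0$, $d(1)=\sigma-1$ and $d(2)=1$, where $\sigma$ is chosen to equal the right side of \eqref{eq:three}. As $\kappa\to0$,
\[
\sigma\to\frac{3(\beta-\gamma)}{3-\gamma}\in\big(0,\tfrac1{16}\big),
\]
so we may assume $0<\sigma<1/16$. Define $y(t)$ by \eqref{eq:y}. Then $y(0)=(1+\rho d(1))/(\kappa\nu)\to\infty$.

Put $\Delta(t)=\beta d(t)+y(t)-\eta$ and $v=\sum\Delta(t)$. The differences of the $\Delta(t)$ do not depend on $\eta$. They are below $1/4$ in absolute value by \eqref{eq:osc}, and $\Delta(2)-\Delta(0)=\sigma$ by \eqref{eq:three}; both formulas use only \eqref{eq:local} and \eqref{eq:y}. Choose $\eta$ so that
\[
\Delta(0)=\big(\Delta(1)-\Delta(0)\big)+\big(\Delta(2)-\Delta(0)\big)-4d(1).
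\]
Then $3<\Delta(t)<5$ for all $t$, and
\begin{equation}
d(1)=\frac v4-\Delta(0),\qquad d(2)=\frac{3v}4-\Delta(0)-\Delta(1).
\label{eq:fit}
\end{equation}
For small $\kappa$ we have $\eta=y(0)-\Delta(0)>6$, and hence $\eta<y(t)<\eta+6<2\eta$. Set $\alpha=3\eta$.

For each integer $k$, give the sender at step $k$ the state $(kv/4,\,y(0))$. Before its next broadcast it hears $(k+1)v/4$ and then $(k+3)v/4$. By \eqref{eq:fit}, its three updates reproduce $d$, $y$ and $\Delta$, and end in the state $((k+4)v/4,\,y(0))$. So this is a wave with sign $-1$. Its estimates are nondecreasing and unbounded, and it satisfies \eqref{eq:ybound}.

It remains to arrange $\mathbf x^0=\mathbf z$. This makes the sign $0$ instead of $-1$ at each agent's first update, which adds $\eta$ to that update. We offset it by changing the initial state of the wave.

Agents $1,2,4$ first update at step $0$, all hearing agent $1$. Lower their initial estimates by $\eta$. Their differences are unchanged, so step $0$ puts them on the wave. Agent $3$ first updates at step $1$, before anyone hears it. Lower $x_3^0$ by $w=\eta/(1-\beta+\gamma/\rho)$ and $y_3^0$ by $\gamma w/\rho<\eta$, which preserves \eqref{eq:ybound}. After step $1$, its deviations from the wave in $x$ and in $y$ are
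\[
-(1-\beta)w-\gamma w/\rho+\eta=0,\qquad -\gamma w+\gamma w=0.
\]
Let $\mathbf z$ be the vector of lowered estimates. After its first update, each agent is on the wave and strictly above its measurement. All its later signs are therefore $-1$, and the solution follows the wave forever.
\end{proof}

For example, $\beta=0.05$, $\gamma=0.01$ and $\kappa=0.001$ give $\alpha\approx28.65$ and a rise of $v\approx11.49$ per cycle. The auxiliary states stay near $13.4$, well below the permitted $2\alpha/3\approx19.1$. Since the bound is never reached, the example also applies if \eqref{eq:ybound} is enforced by saturation, or is required only at $k=0$.

\section{Conclusion}
\label{sec:concl}

For constant measurements on a strongly connected graph, the hypotheses of \cite[Theorem~1]{VPAB} imply convergence in the sense of \eqref{eq:conv} for almost every initial state. On complete graphs and chains they imply it for every initial state, while on a ring of four agents with small $\kappa$ they do not.

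As in \cite{VPAB}, the bound \eqref{eq:ybound} is assumed rather than derived. Our $\delta$ does not depend on the measurements, but we do not claim that it is small. The counterexample has $\mathbf y^0\ne\mathbf 0$, and we leave open whether one exists with $\mathbf y^0=\mathbf 0$.

\begin{thebibliography}{9}
\bibitem{VPAB} G.~Vasiljevi\'c, T.~Petrovi\'c, B.~Arbanas, and S.~Bogdan, ``Dynamic median consensus for marine multi-robot systems using acoustic communication,'' \emph{IEEE Robotics and Automation Letters}, vol.~5, no.~4, pp.~5299--5306, 2020. arXiv:2205.01948.
\bibitem{FGP} M.~Franceschelli, A.~Giua, and A.~Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~4, pp.~1652--1667, 2017.
\bibitem{Lee} J.~G. Lee, ``Networks obtained by implicit-explicit method: Discrete-time distributed median solver,'' arXiv:2106.09899, 2021.
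\bibitem{YCK} S.~Yu, Y.~Chen, and S.~Kar, ``Dynamic median consensus over random networks,'' arXiv:2110.05317, 2021.
\bibitem{CI} K.~Cai and H.~Ishii, ``Average consensus on general strongly connected digraphs,'' arXiv:1203.2563, 2012.
\bibitem{WR} S.~Wu and M.~G. Rabbat, ``Broadcast gossip algorithms for consensus on strongly connected digraphs,'' arXiv:1208.4895, 2012.
\end{thebibliography}

\end{document}
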